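# The Complexity of Inverse $p$-Median Problems with Variable Edge Lengths on Paths and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inverse $p$-median problem with variable edge lengths, the lengths of a network are changed at minimum cost and within given bounds until $p$ prescribed vertices form a $p$-median. Baroughi Bonab, Burkard and Gassner proved it strongly $\mathcal{NP}$-hard on general graphs and weakly $\mathcal{NP}$-hard on series-parallel graphs, whereas their method for trees is polynomial for fixed $p$. We show that, if $p$ is part of the input, deciding feasibility is strongly $\mathcal{NP}$-complete already on paths with unit vertex weights. On weighted paths it is W[2]-hard in $p$. Provided that all lengths stay positive, we solve the problem on trees with $n$ vertices in time $n^{p-1}$, and on paths with integer weights at most $N$ in time $(2N+1)^{p}$, both up to a polynomial factor. Under the Strong Exponential Time Hypothesis the first exponent is optimal up to an additive constant, and the base $2N+1$ is optimal for every fixed $N$. We also classify the complexity on all classes of trees that are closed under taking subtrees.

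**Keywords** Location problem · inverse optimization · $p$-median · parameterized complexity

## 1 Introduction

An *inverse optimization problem* starts from a solution and asks for the cheapest change of the data that makes this solution optimal; see Heuberger [13] for a survey. For problems with a linear objective, Ahuja and Orlin [1] showed that polynomial solvability carries over to the inverse problem. This need not be so if only a part of the solution is prescribed, see Grüne et al. [11] and the references given there. Inverse location problems are of this second kind, since they prescribe the facilities but not the way in which the clients reach them.

Burkard, Pleschiutschnig and Zhang [4] solved discrete inverse $p$-median problems with variable vertex weights in polynomial time for fixed $p$. With variable edge lengths, the inverse 1-center problem (Cai, Yang and Zhang [5]) and the inverse 1-maxian problem (Gassner [8]) are $\mathcal{NP}$-hard on general graphs. On trees, the inverse $p$-maxian problem is polynomially solvable for arbitrary $p$ (Nguyen and Vui [18]). So is the classical $p$-median problem (Kariv and Hakimi [15], Tamir [20]), while its interdiction version is $\mathcal{NP}$-complete on trees (Leiß et al. [16]).

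The work closest to ours is that of Baroughi Bonab, Burkard and Gassner [3] on the inverse $p$-median problem with variable edge lengths. For every fixed $p$ they proved strong $\mathcal{NP}$-hardness on general graphs and weak $\mathcal{NP}$-hardness on series-parallel graphs. Both reductions rely on graphs with many cycles. For $p=2$ they gave a polynomial algorithm on trees and a linear one on stars. They remarked that the tree method extends to any $p$ by means of linear programs with $\binom{n}{p-1}$ constraints, and they asked for efficient algorithms on special trees such as paths and binary trees. A metaheuristic for general inverse $p$-median problems was later proposed by Alizadeh and Bakhteh [2]. To our knowledge, the complexity on trees with $p$ as part of the input has remained open, even for paths.

We settle this question. Throughout, modified lengths are required to stay positive. The symbol poly stands for a polynomial in the encoding length of the instance which does not depend on $p$.

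- If $p$ is part of the input, feasibility is strongly $\mathcal{NP}$-complete on paths with unit weights. On weighted paths it is W[2]-hard with respect to $p$ (Theorem 1).
- On trees the problem can be solved in time $n^{p-1}\,\mathrm{poly}$ (Theorem 3). Under the Strong Exponential Time Hypothesis (SETH), time $O(n^{p-3-\varepsilon})$ is impossible for every fixed $p\ge5$, even on paths (Theorem 2).
- On paths with integer weights at most $N$ it can be solved in time $(2N+1)^p\,\mathrm{poly}$. Under SETH this base cannot be lowered for any fixed $N$ (Theorems 2 and 3). In particular, 3 is the optimal base for unweighted paths.
- On a class of trees closed under taking subtrees, the problem is polynomial if the number of non-leaf vertices is bounded, and $\mathcal{NP}$-hard otherwise. It is fixed-parameter tractable in $p$ if the diameter is bounded, and W[2]-hard otherwise (Theorem 5).

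The $\mathcal{NP}$-hardness results need unbounded $p$, as they must by [3].

Section 2 states the problem and expresses the $p$-median objective on a path through one convex function. Section 3 contains the lower bounds for paths and Section 4 the algorithm for trees. Section 5 treats subdivided stars and completes the classification.

## 2 The inverse $p$-median problem, split sets and cut vectors

Let $T=(V,E)$ be a tree with $n$ vertices, positive weights $w(v)$ and positive lengths $\ell_e$, and let $d_\ell$ be the resulting distance. Put
$$f_\ell(S)=\sum_{v\in V}w(v)\min_{s\in S}d_\ell(v,s),\qquad \mathrm{OPT}(\ell)=\min_{S\subseteq V,\ |S|=p}f_\ell(S).$$
A set attaining the minimum is a *$p$-median*. Facilities in the interior of edges would not lower the optimum [12].

An instance of the *inverse $p$-median problem* also specifies a set $M=\{m_1,\dots,m_p\}$ of vertices, costs $c_e^+,c_e^-\ge0$ and bounds $u_e^+,u_e^-\ge 0$. All data are rational, and we assume $u_e^-<\ell_e$ as in [3, Section 4]. A *modification* consists of numbers $0\le x_e^\pm\le u_e^\pm$. It yields the lengths $\tilde\ell=\ell+x^+-x^-$ and costs $\sum_e(c_e^+x_e^++c_e^-x_e^-)$. It is *feasible* if $M$ is a $p$-median for $\tilde\ell$. We seek a feasible modification of least cost. The *decision version* asks for one whose cost is within a given budget, and the *feasibility problem* asks whether there is one at all.

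The following notion extends the split edges used in [3]. A *split set* for $S$ is a set $F$ of $p-1$ edges such that each component of $T-F$ contains exactly one vertex of $S$. Let $L_{S,F}(\ell)$ be the cost of serving every vertex from the facility in its own component. This is a linear function of $\ell$.

**Lemma 1** *We have $f_\ell(S)=\min_F L_{S,F}(\ell)$, where $F$ ranges over the split sets for $S$.*

*Proof* Clearly $f_\ell(S)\le L_{S,F}(\ell)$. Assign each vertex to a nearest facility, breaking ties by a fixed order of $S$. If $v$ is assigned to $s$, then so is every vertex on the path from $v$ to $s$. Hence the classes are the components of a split set, which attains $f_\ell(S)$. □

Now let $T$ be a path $v_1,\dots,v_n$, and number facilities from left to right. Put $y_i=w(v_1)+\dots+w(v_i)$, $y_0=0$, $W=y_n$ and $Y=\{y_0,\dots,y_n\}$. We represent the vertex $v_i$ by the interval $I(v_i)=[y_{i-1},y_i]$, and we call $v_iv_{i+1}$ the *edge at $y_i$*. A set of $p-1$ edges then corresponds to a *cut vector* $z$, that is, to points $0=z_0<z_1<\dots<z_p=W$ of $Y$. Its *midpoints* are $b_j=(z_{j-1}+z_j)/2$ for $1\le j\le p$. For a function $P$ define
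$$g_P(y,y')=P(y)+P(y')-2P\Big(\frac{y+y'}2\Big),\qquad \Phi_P(z)=\sum_{j=1}^p g_P(z_{j-1},z_j).$$
Both expressions are linear in $P$ and vanish for affine $P$. Moreover $g_P\ge0$ for convex $P$.

For a continuous piecewise linear $P$, the *jump* $\lambda_y$ is the increase of the slope at $y$. Such a $P$ is an affine function plus $\sum_y\lambda_y(\,\cdot-y)_+$, where $\xi_+=\max\{\xi,0\}$. Evaluating $g$ on each summand gives
$$g_P(z_{j-1},z_j)=\sum_{z_{j-1}<y<z_j}\lambda_y\min\{y-z_{j-1},z_j-y\},\qquad \Phi_P(z)=\sum_y\lambda_y\min_{0\le j\le p}|y-z_j|. \tag{1}$$
We call $P$ a *profile* of $\ell$ if its jump at each $y_i$ with $0<i<n$ is the length of the edge at $y_i$, and it has no other breakpoints. The next lemma is Goldman's median criterion [9] in this notation.

**Lemma 2** *Let $P$ be a profile of a positive length vector $\ell$.*

*(i) If $F$ is a split set for $S=\{s_1,\dots,s_p\}$ with cut vector $z$, then $L_{S,F}(\ell)\ge\Phi_P(z)$. Equality holds if and only if $b_j\in I(s_j)$ for all $j$.*

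*(ii) $\mathrm{OPT}(\ell)=\min_z\Phi_P(z)$. The set $M$ is a $p$-median if and only if some minimizing cut vector satisfies $b_j\in I(m_j)$ for all $j$.*

*Proof* In the $j$-th component, the edge at $y$ is crossed by the weight $y-z_{j-1}$ if it lies to the left of $s_j$, and by the weight $z_j-y$ otherwise. This is the smaller of the two numbers for all edges of the component exactly if $b_j\in I(s_j)$. So (i) follows from (1).

For any cut vector, a vertex whose interval contains $b_j$ lies in the $j$-th component. Choosing such a vertex as $s_j$ gives equality in (i). Together with Lemma 1 this proves (ii). □

## 3 Computational complexity of inverse $p$-median problems on paths

All lower bounds of this section come from one reduction. We build a path with many tied optimal solutions, arranged in *tracks* $t=-1,0,\dots,K$. The set $M$ lies on track 0. Within a track every cut can move slightly, and the positions of the cuts encode an assignment of variables. After a perturbation of the lengths, track $t\ge1$ beats $M$ unless the assignment satisfies the $t$-th clause of a formula.

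### 3.1 The source problem and the path

An instance of *Window Satisfiability* consists of

- integers $p\ge4$, $K\ge1$ and $D\ge N\ge1$,
- integers $\alpha_2,\dots,\alpha_{p-1}\in\{0,\dots,D-N\}$,
- sets $A_{t,j}\subseteq\{0,\dots,D\}$ for $1\le t\le K$ and $2\le j\le p-2$, given as tables.

An *assignment* is a vector $a\in\{0,\dots,D\}^{p-1}$ with $a_1=a_{p-1}=0$. It is *admissible* if
$$2\alpha_j\le a_{j-1}+a_j\le2\alpha_j+2N\qquad(2\le j\le p-1). \tag{2}$$
It *satisfies clause $t$* if $a_j\in A_{t,j}$ for some $j$. The question is whether some admissible assignment satisfies all $K$ clauses. If $N=D$ and all $\alpha_j=0$, then every assignment is admissible.

Given such an instance, put $H=4K+8$ and $W=(2p-1)H$. We call $[iH,(i+1)H]$ an *even* or *odd block* according to the parity of $i$. For $2\le j\le p-1$ let
$$J_j=\Big[(2j-2)H+5+\frac{\alpha_j}D,\ (2j-2)H+5+\frac{\alpha_j+N}D\Big].$$
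Let $Y$ consist of all multiples of $1/D$ in $[0,W]$, except those in the interior of some $J_j$. Each $J_j$ lies between two consecutive integers of an even block. Hence $Y$ contains all integers of $[0,W]$ and all multiples of $1/D$ in odd blocks.

The set $Y$ determines a weighted path with $WD/2\le n\le WD$ vertices. For $2\le j\le p-1$ let $m_j$ be the vertex with $I(m_j)=J_j$. These vertices have weight $N/D$, and all others have weight $1/D$. Let $m_1$ be a vertex whose interval contains $(H+5)/2$, and let $m_p$ be one whose interval contains $W-H+5/2$.

For $t\in\{-1,\dots,K\}$ and an assignment $a$, define the cut vector $z(t,a)$ by
$$z_j=(2j-1)H+4t+5+\frac{a_j}D\qquad(1\le j\le p-1).$$
Its midpoints are
$$b_1=\frac{H+4t+5}2,\qquad b_j=(2j-2)H+4t+5+\frac{a_{j-1}+a_j}{2D}\quad(2\le j\le p-1),\qquad b_p=W-H+\frac{4t+5}2.$$
All of them lie in even blocks. Since $I(m_1)$ has length at most 1, we obtain:
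$$z(t,a)\text{ satisfies } b_j\in I(m_j)\text{ for all }j\iff t=0\text{ and }a\text{ is admissible.}\tag{3}$$

### 3.2 A family of tied solutions

Let $\Pi$ be the piecewise linear function that interpolates $y^2$ at the integers. Thus $\Pi(y)=y^2+\omega(y)$, where $\omega$ has period 1 and $\omega(y)=y(1-y)$ on $[0,1]$. Note that $0\le\omega\le1/4$. Define
$$P_0(y)=\Pi(y)+\Pi\big((H-y)_+\big)+\Pi\big((y-W+H)_+\big).$$
The three terms are convex and have breakpoints only at integers. The jump of $P_0$ at every integer is an integer which is at least 2. We write $g_0$ for $g_{P_0}$.

**Lemma 3** *(i) For $0<y<W$ we have $g_0(0,y)=g_0(W-y,W)\ge2Hy-H^2-1$. Equality holds if and only if $y$ is an odd integer in $[H,2H]$.*

*(ii) For $0\le y<y'\le W$ we have $g_0(y,y')\ge2H(y'-y)-2H^2$. If equality holds, then no integer lies strictly between $y$ and $y'-2H$. The converse is true if $H\le y<y'\le W-H$.*

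*Proof* (i) The function $P_0(W-y)-P_0(y)$ is affine, which gives the identity. The third term of $P_0$ contributes a nonnegative amount to $g_0(0,y)$, and nothing if $y\le W-H$. The contribution of the first two terms, minus $2Hy-H^2-1$, equals
$$\begin{cases}(H-y)^2+1+2\omega(y)-4\omega(y/2)&\text{if } y\le H,\\ 1+\omega(y)-4\omega(y/2)&\text{if } H\le y\le2H,\\ \tfrac12(y-2H)^2+1+\omega(y)-2\omega(y/2)&\text{if } y\ge2H.\end{cases}$$
This is nonnegative. It vanishes exactly if $y\in[H,2H]$ and $\omega(y/2)=1/4$, that is, if $y$ is an odd integer in $[H,2H]$.

(ii) We have $g_0(y,y')\ge g_\Pi(y,y')$, with equality if both points lie in $[H,W-H]$. By the periodicity of $\omega$,
$$g_\Pi(y,y')=2H(y'-y)-2H^2+g_\Pi(y,y'-2H).$$
The last term is nonnegative. It is zero exactly if $\Pi$ is affine between $y$ and $y'-2H$, that is, if no integer lies strictly between them. □

Call the intervals
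$$[(2j-1)H+4t+5,\ (2j-1)H+4t+6]\qquad(1\le j\le p-1,\ -1\le t\le K)$$
*bands*. Let $R$ equal $-1$ at the endpoints of bands and $0$ at all other integers, and let it be linear between consecutive integers. Then $-1\le R\le0$, the value $-1$ is taken exactly on the bands, and $R$ vanishes on the even blocks. Any two bands are at distance at least 3, so every jump of $R$ is at least $-1$. Hence
$$P_1=P_0+R$$
has a positive integer jump at every integer in $(0,W)$, and no other breakpoints there.

**Lemma 4** *The cut vectors minimizing $\Phi_{P_1}$ are exactly the vectors $z(t,a)$. At every other cut vector, $\Phi_{P_1}$ exceeds its minimum by at least $1/D$.*

*Proof* Summing the bounds of Lemma 3 over the $p$ components, and using $-1\le R\le 0$, we get
$$\Phi_{P_0}(z)\ge2HW-2(H^2+1)-2(p-2)H^2,\qquad \Phi_R(z)=2\sum_{j=1}^{p-1}R(z_j)-2\sum_{j=1}^pR(b_j)\ge-2(p-1).$$
Every $z(t,a)$ attains both bounds. Indeed, $z_1$ and $W-z_{p-1}$ are odd integers in $[H,2H]$, the points $z_{j-1}$ and $z_j-2H$ lie in a common band for $2\le j\le p-1$, and all midpoints lie in even blocks.

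Conversely, a minimizer $z$ must attain both bounds. In particular $z_1,\dots,z_{p-1}$ lie in bands. Write $z_j=(2j-1)H+\tau_j$. By Lemma 3(i), $\tau_1$ is an odd integer in $[0,H]$, so $\tau_1=4t+5$ for some $t\in\{-1,\dots,K\}$.

Suppose that $2\le j\le p-1$ and $\tau_{j-1}\in[4t+5,4t+6]$. Lemma 3(ii) gives $\tau_j\in[4t+4,4t+7]\subseteq[0,H]$. As $z_j$ lies in a band, $\tau_j\in[4t+5,4t+6]$. By induction this holds for all $j\le p-1$. Finally, $W-z_{p-1}=2H-\tau_{p-1}$ is an odd integer, so $\tau_{p-1}=4t+5$. Thus $z=z(t,a)$ for an assignment $a$.

By (1), all values of $\Phi_{P_1}$ on cut vectors are multiples of $1/D$. This proves the second claim. □

### 3.3 Edge lengths and modification bounds

Define the constants
$$\Lambda=3K,\quad U=4\Lambda pD^2,\quad B=3KU,\quad \Gamma=D(8pB+pUW+2),\quad Q=DW^2.$$
Put $\kappa_{-1}=1$, $\kappa_0=0$ and $\kappa_t=1-\Lambda$ for $t\ge1$. Let $\chi_{t,j}(i)=1$ if $t\ge1$ and $i\in A_{t,j}$, and let $\chi_{t,j}(i)=0$ otherwise.

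The clauses are stored in a function $\rho$. For $-1\le t\le K$ we prescribe
$$\rho(H+4t+5)=2tU+\kappa_t,$$
$$\rho\Big((2j-1)H+4t+5+\frac iD\Big)=\Lambda\big(i^2+\chi_{t,j}(i)\big)\qquad(2\le j\le p-2,\ 0\le i\le D).$$
We set $\rho=0$ at all remaining integers, and we interpolate linearly between consecutive points at which a value has been prescribed.

Then $|\rho|\le B$, and $\rho$ vanishes on the even blocks. Its slopes are integers of absolute value at most $2BD$, so its jumps are at least $-4BD$. A breakpoint that is not an integer belongs to $Y$ and has the jump
$$D\Lambda\big(2+\chi_{t,j}(i-1)-2\chi_{t,j}(i)+\chi_{t,j}(i+1)\big)\ge0.$$
Let $P_2$ be a profile of the unit length vector, and put
$$P=\Gamma P_1+\rho+\frac1QP_2 .$$
Since $\Gamma\ge4BD$, the jump of $P$ at every point of $Y\cap(0,W)$ is a positive multiple of $1/Q$, and $P$ has no other breakpoints in $(0,W)$. We take these jumps as the edge lengths $\ell$.

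For $1\le j\le p-2$, the edge at $2jH$ may be lengthened by an amount $x_j\in[0,U]$. All other bounds are 0, and all cost coefficients are 1. The modified lengths have the profile
$$P_x(y)=P(y)+\sum_{j=1}^{p-2}x_j\,(y-2jH)_+ .$$

**Lemma 5** *The constructed instance has a feasible modification if and only if some admissible assignment satisfies all clauses.*

*Proof* Fix a modification $x$. For every cut vector we have $|\Phi_\rho|\le4pB$. By (1) we also have $0\le\Phi_{P_2}<nW\le Q$, and the terms with $x_j$ contribute between $0$ and $pUW$. Thus $\Phi_{P_x}-\Gamma\Phi_{P_1}$ varies by at most $8pB+1+pUW<\Gamma/D$. By Lemma 4, every minimizer of $\Phi_{P_x}$ has the form $z(t,a)$.

We evaluate $\Phi_{P_x}$ at $z=z(t,a)$. Since $\rho$ vanishes at $0$, at $W$, at $z_{p-1}$ and at all midpoints, we have $\Phi_\rho(z)=2\sum_{j=1}^{p-2}\rho(z_j)$. For $1\le j\le p-2$, the entry of $z$ nearest to $2jH$ is $z_j$, and its distance is $H-4t-5-a_j/D$. Put
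$$\delta=U-\sum_{j=1}^{p-2}x_j,\qquad \sigma_t(a)=\sum_{j=2}^{p-2}\chi_{t,j}(a_j).$$
Then
$$\Phi_{P_x}(z(t,a))=C(x)+\sum_{j=2}^{p-2}\Big(2\Lambda a_j^2-\frac{x_ja_j}D\Big)+4t\delta+2\kappa_t+2\Lambda\sigma_t(a)+\eta(t,a). \tag{4}$$
Here $C(x)=\Gamma\min_z\Phi_{P_1}(z)+(H-5)\sum_jx_j$ does not depend on $t$ or $a$, and $\eta(t,a)=\Phi_{P_2}(z(t,a))/Q$ lies in $[0,1)$. For $t\le0$ we have $\sigma_t(a)=0$. For $t\ge1$ we have $\sigma_t(a)\ge1$ if and only if $a$ satisfies clause $t$.

Suppose first that $x$ is feasible. By Lemma 2(ii) and (3), there is an admissible $a$ such that $z(0,a)$ minimizes $\Phi_{P_x}$. Comparing it with $z(-1,a)$ in (4) gives $0<-4\delta+2+1$, so $4\delta<3$. If $a$ violated a clause $t\ge1$, then
$$\Phi_{P_x}(z(t,a))-\Phi_{P_x}(z(0,a))<4t\delta+2(1-\Lambda)+1<3K+3-6K\le0,$$
which contradicts minimality. So $a$ satisfies all clauses.

Conversely, let $a^*$ be admissible and satisfy all clauses. Put $x_j=4\Lambda Da_j^*$ for $2\le j\le p-2$, and put $x_1=U-\sum_{j\ge2}x_j$. All these numbers lie in $[0,U]$, and $\delta=0$. Up to an additive constant, (4) becomes
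$$2\Lambda\sum_{j=2}^{p-2}(a_j-a_j^*)^2+2\kappa_t+2\Lambda\sigma_t(a)+\eta(t,a).$$
At $(0,a^*)$ this is less than 1. At $(t,a^*)$ with $t\ne0$ it is at least 2. For $a\ne a^*$ it is at least $2\Lambda+2(1-\Lambda)=2$. Hence $z(0,a^*)$ minimizes $\Phi_{P_x}$. By (3) and Lemma 2(ii), $M$ is a $p$-median. □

Finally, multiply all weights by $D$, and all lengths and bounds by $Q$. This does not affect feasibility. The resulting instance has the following properties.

- It has $n=\Theta(pKD)$ vertices and is built with $O(pKD)$ arithmetic operations.
- The vertices $m_2,\dots,m_{p-1}$ have weight $N$, and all others have weight 1.
- All numbers are integers bounded by a fixed polynomial in $n$.
- All cost coefficients are 1, no edge may be shortened, and only $p-2$ edges may be lengthened.

### 3.4 Strong $\mathcal{NP}$-hardness and lower bounds for the running time

**Theorem 1** *Let $p$ be part of the input.*

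*(i) The feasibility problem is strongly $\mathcal{NP}$-complete on paths with unit vertex weights.*

*(ii) On paths with polynomially bounded integer data, it is W[2]-hard with respect to the parameter $p$.*

*Both statements hold even if all cost coefficients are 1 and edges may only be lengthened.*

*Proof* (i) With $D=N=1$ and all $\alpha_j=0$, Window Satisfiability is the satisfiability problem for CNF formulas in $p-3$ variables. Apply Lemma 5. Membership in $\mathcal{NP}$ is shown in Theorem 3.

(ii) Deciding whether a graph has a dominating set of size at most $q$ is W[2]-hard in $q$ [6]. Let the vertices of the graph be $0,\dots,D$. Take $p=q+3$, $N=D$, $K=D+1$ and all $\alpha_j=0$. For every $j$ let $A_{t,j}$ be the closed neighbourhood of the vertex $t-1$. An assignment satisfies all clauses exactly if $\{a_2,\dots,a_{p-2}\}$ is dominating. Apply Lemma 5 again. □

Theorem 1 concerns feasibility, so it holds for every way of measuring the cost of a modification. It also excludes polynomial approximation algorithms of any ratio, unless $\mathcal P=\mathcal{NP}$.

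SETH [14] asserts that for every $\gamma<1$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$. In the next proof we group Boolean variables in the manner of Pătraşcu and Williams [19] for part (i), and of Lokshtanov, Marx and Saurabh [17] for part (ii).

**Theorem 2** *Assume SETH and let $0<\varepsilon\le1$. Consider the feasibility problem on paths whose data are integers bounded by a polynomial in $n$.*

*(i) For no fixed $p\ge5$ can it be solved in time $O(n^{p-3-\varepsilon})$.*

*(ii) For no fixed integer $N\ge1$ can it be solved in time $(2N+1-\varepsilon)^p\,n^{O(1)}$, even if all weights lie in $\{1,N\}$.*

*Proof* Take a $k$-CNF formula with $\nu$ variables and $O(\nu^k)$ clauses. In both parts we write $q=p-3$.

(i) After adding dummy variables, split the variables into $q$ groups of size $\lceil\nu/q\rceil$, indexed by $j=2,\dots,p-2$. Put $D=N=2^{\lceil\nu/q\rceil}-1$ and all $\alpha_j=0$. Identify $\{0,\dots,D\}$ with the truth assignments of each group. Let $A_{t,j}$ consist of the truth assignments of group $j$ that satisfy the $t$-th clause.

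The size of the path and the time to build it are $2^{\nu/q}\nu^{O(1)}$. Since $q-\varepsilon\ge1$, the supposed algorithm decides the formula in time $2^{(1-\varepsilon/q)\nu}\nu^{O(1)}$. The constant $1-\varepsilon/q$ does not depend on $k$, which contradicts SETH.

(ii) For an integer $r\ge1$ put $h=\lfloor r\log_2(2N+1)\rfloor$. Fix $r$ so large that
$$\gamma=\frac rh\log_2(2N+1-\varepsilon)<1,$$
and fix a surjection $\pi:\{0,\dots,2N\}^r\to\{0,1\}^h$. Choose
$$q=r\lceil\nu/h\rceil,\qquad D=4Nq,\qquad \alpha_2=Nq,\qquad \alpha_j=2Nq\quad(3\le j\le p-2).$$
We create one instance for each value $\alpha_{p-1}\in\{0,\dots,2Nq\}$.

For an assignment $a$ put $s_j=a_{j-1}+a_j-2\alpha_j$ for $2\le j\le p-2$. If $a$ is admissible, then $s\in\{0,\dots,2N\}^q$. Conversely, every such vector $s$ arises from an assignment that is admissible in one of the instances. To see this, solve the recursion:
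$$a_2-2Nq=s_2,\qquad a_j-2Nq=s_j-(a_{j-1}-2Nq)\quad(3\le j\le p-2).$$
It gives $|a_j-2Nq|\le2N(j-1)\le2Nq$, so $0\le a_j\le D$. Condition (2) for $j=p-1$ holds with $\alpha_{p-1}=\lfloor a_{p-2}/2\rfloor$.

Divide $s$ into groups of $r$ consecutive entries, and let each group determine $h$ truth values through $\pi$. Then every truth assignment is represented. A clause of the formula depends on at most $k$ groups, and hence on at most $k(r+1)$ of the entries $a_2,\dots,a_{p-2}$. Consider each tuple of values of these entries for which the relevant $s_j$ lie in $\{0,\dots,2N\}$ and falsify the clause. For each such tuple we introduce a clause of Window Satisfiability, demanding that at least one of the entries takes a different value.

One clause of the formula produces at most $(D+1)^{k(r+1)}$ new clauses. So the instances have size polynomial in $\nu$ for fixed $k$, and the formula is satisfiable if and only if one of them is a yes-instance. By Lemma 5, the supposed algorithm decides the formula in time
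$$(2N+1-\varepsilon)^{q+3}\,\nu^{O(1)}=2^{\gamma\nu}\nu^{O(1)}.$$
As $\gamma$ does not depend on $k$, this contradicts SETH. □

## 4 The inverse $p$-median problem on trees

Following the approach of [3], we guess the split edges and solve a linear program. The difference is that we never write this program down. Instead we separate its constraints with an algorithm for the classical problem, as is customary in inverse optimization [1].

For a split set $F$ for $M$, consider the program
$$\begin{aligned}(\mathrm{LP}_F)\quad\text{minimize}\quad&\sum_{e\in E}(c_e^+x_e^++c_e^-x_e^-)\\ \text{subject to}\quad&L_{M,F}(\tilde\ell)\le L_{S,F'}(\tilde\ell)&&\text{for all }S\subseteq V\text{ with }|S|=p\text{ and all split sets }F'\text{ for }S,\\ &0\le x_e^\pm\le u_e^\pm&&\text{for all }e\in E,\end{aligned}$$
where $\tilde\ell=\ell+x^+-x^-$. By Lemma 1, the first group of constraints says that $L_{M,F}(\tilde\ell)\le\mathrm{OPT}(\tilde\ell)$. Hence a modification is feasible if and only if it is feasible for some $(\mathrm{LP}_F)$.

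We use two known results.

- A $p$-median of a weighted tree can be computed in $O(pn^2)$ time [20].
- Suppose a polyhedron is defined by inequalities of polynomial encoding length and has a polynomial separation algorithm. Then one can optimize a linear function over it, or detect that it is empty, in polynomial time [10, Theorem 6.4.9].

To separate a point from $(\mathrm{LP}_F)$, first test the bounds. If they hold, compute a $p$-median $S$ for $\tilde\ell$ and a best split set $F'$ as in Lemma 1. Either the constraint of $(S,F')$ is violated, or all constraints hold. So each $(\mathrm{LP}_F)$ can be solved in time poly, and it remains to count the split sets.

**Theorem 3** *The decision version and the feasibility problem on trees belong to $\mathcal{NP}$. The inverse $p$-median problem can be solved in time*

*(i) $\binom{n-1}{p-1}\,\mathrm{poly}$ on arbitrary trees,*

*(ii) $(2N+1)^{p-1}\,\mathrm{poly}$ on paths with integer weights at most $N$,*

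*(iii) $\Delta^{p-1}\,\mathrm{poly}$ on trees in which every path has at most $\Delta$ edges,*

*(iv) $p^{k}\,\mathrm{poly}$ on trees with $k$ non-leaf vertices.*

*Proof* The set $F$ is a certificate for membership in $\mathcal{NP}$. In each of the four cases we list candidates for $F$, discard those that are not split sets for $M$, and take the best solution of the remaining programs.

(i) List all sets of $p-1$ edges.

(ii) Suppose that $(\mathrm{LP}_F)$ has a feasible point with lengths $\tilde\ell$ and profile $P$, and let $z$ be the cut vector of $F$. Then $L_{M,F}(\tilde\ell)\le\mathrm{OPT}(\tilde\ell)\le\Phi_P(z)$. By Lemma 2(i), $b_j\in I(m_j)$ for all $j$. Once $z_{j-1}$ is known, this confines the integer $z_j$ to an interval of length $2w(m_j)\le2N$. So at most $(2N+1)^{p-1}$ cut vectors have to be listed.

(iii) Root the tree at $m_1$. For $j\ge2$, the edge of $F$ directly above the component of $m_j$ lies on the path from $m_j$ to $m_1$. These edges make up $F$, and each has at most $\Delta$ possible positions.

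(iv) Let $n\ge3$. A leaf either belongs to $M$ or lies in the component of its neighbour. So $F$ is determined by the facilities that serve the $k$ non-leaf vertices. □

Parts (i) and (ii) are the upper bounds corresponding to the two parts of Theorem 2.

## 5 The inverse $p$-median problem on subdivided stars

By Theorem 3(iv), the problem on stars is polynomially solvable for arbitrary $p$. We show that this is lost when the rays may have two edges. We reduce from Subset Sum [7]: given positive integers $\beta_1,\dots,\beta_k\le\theta$, is there a subset with sum $\theta$?

Take a centre $v_0$, a leaf $v'$ adjacent to it, and $k$ rays $v_0,v_i,m_i$ for $1\le i\le k$. The weights are
$$w(v_0)=1,\qquad w(v')=\theta+1,\qquad w(v_i)=\beta_i,\qquad w(m_i)=\Omega:=\theta+2+2\sum_{j=1}^k\beta_j .$$
The edges $v_0v_i$ have length 2, and all other edges have length 1. Only the edges $v_im_i$ may be changed. Each of them may be lengthened by $x_i\in[0,2]$ at cost $\beta_ix_i$. Put $p=k+1$ and $M=\{v_0,m_1,\dots,m_k\}$, and let the budget be $2\theta$.

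For every modification,
$$f_{\tilde\ell}(M)=\theta+1+\sum_i\beta_i\min\{2,1+x_i\}<\Omega .$$
So every $p$-median contains all $m_i$, and only its last facility is in question.

Replacing $v_0$ by $v_i$ raises the cost of $v'$ by $2(\theta+1)$. It saves at most $2\beta_i$ at $v_i$ and nothing elsewhere, so it never helps. Replacing $v_0$ by $v'$ changes the objective value by
$$1-(\theta+1)+\sum_i\beta_i\big(1+x_i-\min\{2,1+x_i\}\big)=\sum_i\beta_i(x_i-1)_+-\theta .$$
Hence $x$ is feasible if and only if $\sum_i\beta_i(x_i-1)_+\ge\theta$.

On $[0,2]$ we have $(\xi-1)_+\le\xi/2$, with equality only for $\xi\in\{0,2\}$. A feasible $x$ within the budget therefore satisfies
$$\theta\le\sum_i\beta_i(x_i-1)_+\le\frac12\sum_i\beta_ix_i\le\theta .$$
Thus all $x_i$ lie in $\{0,2\}$, and the $\beta_i$ with $x_i=2$ sum to $\theta$. Conversely, every subset with sum $\theta$ yields such an $x$. We have proved the following.

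**Theorem 4** *If $p$ is part of the input, the decision version is $\mathcal{NP}$-complete on subdivided stars whose rays have at most two edges.*

Paths and subdivided stars turn out to be the only sources of hardness among trees. Below, the diameter is measured by the number of edges.

**Theorem 5** *Let $\mathcal T$ be a class of trees that is closed under taking subtrees. Consider the decision version on $\mathcal T$, with arbitrary positive weights and with $p$ part of the input.*

*(i) If the number of non-leaf vertices is bounded on $\mathcal T$, the problem is solvable in polynomial time.*

*(ii) If this number is unbounded but the diameter is bounded, the problem is $\mathcal{NP}$-hard and fixed-parameter tractable in $p$.*

*(iii) If the diameter is unbounded, the problem is strongly $\mathcal{NP}$-hard and W[2]-hard in $p$.*

*Proof* Part (i) and the tractability in (ii) follow from Theorem 3(iv) and (iii), respectively.

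In case (ii), the non-leaf vertices induce subtrees of bounded diameter and unbounded size, and therefore of unbounded maximum degree. A vertex with $k+1$ non-leaf neighbours is the centre of a subtree of the shape used for Theorem 4. So $\mathcal T$ contains all those trees, and the problem is $\mathcal{NP}$-hard.

In case (iii), $\mathcal T$ contains all paths. We apply Theorem 1 with the budget $\sum_eu_e^+$, which every modification respects. □

## 6 Conclusions

When the number of facilities is part of the input, the inverse $p$-median problem with variable edge lengths needs neither cycles nor branching nor vertex weights to be strongly $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, there is thus no polynomial algorithm for arbitrary $p$ on paths or binary trees, the two classes singled out in [3]. Under SETH, enumerating split sets is optimal up to an additive constant in the exponent on weighted trees. On paths with integer weights at most a fixed $N$, it attains the optimal base $2N+1$.

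Some questions remain. We have not determined the additive constant in the exponent, which on the upper side includes the cost of solving a linear program. The reduction of Section 5 uses large numbers, so a pseudo-polynomial algorithm for trees of bounded diameter is not excluded. Finally, our reductions keep many edge lengths fixed. It would be interesting to know the complexity when every length may be changed freely at unit cost.
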